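# Causal Markov Decision Processes with Hidden Mediators: Quasi-Polynomial Regret without Observing the Key Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal factored MDP, an intervention acts on the $m$ factors of the state through a few key variables with $Z$ joint values. The known regret bound for this model requires the learner to observe these variables, to know their distribution under every intervention, and to know the parents of each factor. We remove all three requirements. The method of moments then gives regret $m^{O(Z)}\sqrt T$, which is doubly exponential in the number of key variables. We prove that regret $m^{O(\log^2 Z/\varepsilon)}T^{1/2+\varepsilon}$ is achievable for every $\varepsilon\in(0,1]$ when each factor has a known noise level that the key variables do not change. If the noise levels are unknown, the bound remains quasi-polynomial. No separation, identifiability or reachability condition is needed. We also show that a factor $m^{\Omega(\log Z)}$ is unavoidable, and that without the noise condition this rises to $m^{\Omega(\sqrt Z)}$. In particular, the cost of hiding the key variables is exponential for Bernoulli factors and quasi-polynomial for binomial factors with two trials.

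## 1 Introduction

A reinforcement learning (RL) agent acts repeatedly in an unknown Markov decision process (MDP) and is judged by its regret against the best policy. Without further structure, the regret after $T$ steps scales as $\sqrt{SAT}$, where $S$ and $A$ count states and actions (Azar et al., 2017). Both numbers are exponentially large when a state records many measurements and an action sets many variables.

Lu, Meisami and Tewari (2021) proposed causal MDPs for such problems. Their observation is that interventions often work through a few *key variables*, or mediators. A treatment plan changes a patient's physiological condition, which then drives many clinical measurements. A marketing campaign changes demand, which then drives purchases in many customer segments. For factored state spaces, their algorithm CF-UCBVI has regret polynomial in the number of factors and in the number $Z$ of mediator values.

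This guarantee rests on a great deal of causal knowledge. The learner must see the mediator at every step, know its distribution $P(z|s,a)$, and know the parents of each factor. Yet quantities such as demand are rarely measured at all. Lu et al. close by asking whether an algorithm can learn the causal information together with the environment and still beat non-causal RL.

We answer this question for factored models whose mediator is *never observed*. The next state is then a mixture of $Z$ product distributions, and its factors are no longer independent. The mixture need not be identifiable. It also changes from state to state, so the learner must carry what it has seen over to exponentially many unvisited states.

Our results are as follows.

1. **Quasi-polynomial regret (Theorem 1).** Suppose the mediator may move the distribution of each factor but does not change its noise level. Then optimistic maximum likelihood has regret $T^{1/2+\varepsilon}$ times a quasi-polynomial in $m$ and $Z$. This holds even when the whole bounded-degree causal graph and all its mechanisms are unknown. This theorem is our main contribution.
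2. **Its limits (Theorems 2 and 3).** A quasi-polynomial factor is necessary, and the noise condition cannot be dropped. These two theorems adapt known moment arguments to our setting.

The table gives the exponent of $m$ in the regret, for a known mediator distribution and fixed alphabet size, scope size and $\varepsilon<1/2$.

| Mediator | Transition tables | Lower bound | Upper bound |
|---|---|---|---|
| observed | arbitrary | | $O(1)$ (Lu et al.) |
| hidden | deterministic | $\Omega(\log Z)$ | $O(\log Z)$ |
| hidden | known noise level | $\Omega(\log Z)$ | $O(\log^2 Z)$ |
| hidden | arbitrary | $\Omega(\sqrt Z)$ | $O(Z)$ |

## 2 Related Work

Causal MDPs grew out of causal bandits (Lattimore et al., 2016). Later bandit work sharpened the dependence on the mediator distribution (Eldowa et al., 2024) and studied adaptation to the presence of a mediator (Bilodeau et al., 2022; Liu et al., 2024). All of it observes the mediator. Liu et al. (2024) also show that nothing is gained in the worst case if the mediator distribution is both unknown and unstructured. We therefore let it range over a known linear space.

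Factored MDPs admit polynomial regret with known scopes (Osband and Van Roy, 2014; Tian et al., 2020) and with unknown scopes of bounded size (Rosenberg and Mansour, 2021). These analyses use independence of the next-state factors given observed variables, which a hidden mediator destroys.

The closest RL result is that of Kwon et al. (2022) on reward-mixing MDPs, where one of $Z$ hidden reward models is drawn per episode. Building on Chen and Moitra (2019), they obtain sample complexity exponents $O(Z)$ and $\Omega(\sqrt Z)$, and $O(\log Z)$ for probabilities on a fixed grid. Our Theorems 2 and 3 transfer these ideas. Theorem 1 cannot be obtained by matching low-order marginals, as Section 4 explains.

Our proof starts from an idea of Diakonikolas and Kane (2020), who learn a single Gaussian mixture in quasi-polynomial time. They use low moments to confine the components to a near-zero set of polynomials, and cover that set by fixing coordinates inductively. A cover does not suffice here, since it changes with the state. We show that, on every such set, suitable step functions lie in *one* low-dimensional space. The argument is related to halving (Littlestone, 1988) and partial identification (Wigderson and Yehudayoff, 2016). The algorithm itself is optimistic maximum likelihood (Liu et al., 2022).

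## 3 Preliminaries

**MDP.** We consider episodes of length $H$, a state space $\mathcal S=[W]^m$ and a finite intervention set $\mathcal A$. The reward $R(s,a)\in[0,1]$ is known. An unknown reward can be stored in a factor and collected one step later. We write $V^{\pi,M}$ for the value of a policy $\pi$ at the first step of a model $M$. We abbreviate a state-action pair by $u=(s,a)$.

**Hidden mediator.** At each step a mediator $z\in[Z]$ is drawn from $P(\cdot|s,a)$. The factors then move independently given $(s,z)$:

$$\mathbb P(y|s,a)=\sum_{z=1}^Z P(z|s,a)\prod_{i=1}^m \mathbb P_i\big(y_i \mid s[I_i],z\big).$$

Here $s[I_i]$ is the restriction of $s$ to the scope $I_i\subseteq[m]$. We call each distribution $\mathbb P_i(\cdot|s[I_i],z)$ a *row*. These are the causal factored dynamics of Lu et al., but our learner sees only states and actions. Throughout, $m,W,Z\ge2$.

**Assumption 1 (Structure).** The scopes, the rows and $P$ are unknown. Every scope has size at most $\ell$, where $\ell\ge1$. Every function $u\mapsto P(z|u)$ belongs to a known linear space $\mathcal F$ of dimension $r$.

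If $P$ is known, then $r\le Z$. Assumption 1 also covers an *unknown causal graph*. Let $\mathcal A=[W]^N$, and let $z$ consist of $n\le\log_2Z$ key variables with arbitrary acyclic relations among them. Suppose each has at most $\ell$ parents among the $m+N$ state and manipulable variables. Then $P(z|\cdot)$ depends on at most $n\ell$ of these variables. Taking $\mathcal F$ to be the span of all such functions gives

$$r\le((m+N)W)^{n\ell}. \tag{1}$$

**Noise level.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Fix known statistics $\phi:[W]\to\mathbb B$ and $\psi:[W]\to[-1,1]$.

**Definition 1.** The *mean* and the *noise level* of a row $q$ are

$$x(q)=\mathbb E_q\phi,\qquad \kappa(q)=\mathbb E_q\psi-\|x(q)\|^2 .$$

For $\psi=\|\phi\|^2$, the noise level is the total variance of $\phi$.

**Assumption 2 (Homoscedasticity).** All rows lie in a known family $\mathcal Q$ on which $\|q-q'\|_1\le L\|x(q)-x(q')\|$, for an integer $L\ge1$. For every $i$ and $s$, the noise level of $\mathbb P_i(\cdot|s[I_i],z)$ is the same for all $z$.

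We say the noise levels are *known* if the learner is given these common values. There are two main examples.

* **Categorical factors.** Let $\mathcal Q$ be the whole simplex, $\phi(y)=e_y$ and $\psi=1$, with $d=L=W$. The assumption says that $\sum_y\mathbb P_i(y|s[I_i],z)^2$ does not depend on $z$. This is at most one equation per row. It holds for deterministic tables and for additive noise modulo $W$.
* **Counts.** Let each row be binomial with $w=W-1\ge2$ trials and an *arbitrary* success probability. For $y\in\{0,\dots,w\}$ take $\phi(y)=y/w$ and $\psi(y)=y(y-1)/(w(w-1))$. Then $d=1$, $L=2w$ and $\kappa\equiv0$, so the assumption holds with known noise levels.

**Regret.** In episode $k$ an adversary picks the initial state $s_{k,1}$ and the learner picks a policy $\pi_k$. With true model $M^*$ and $T=KH$,

$$R_K=\sum_{k=1}^K\Big(\max_\pi V^{\pi,M^*}(s_{k,1})-V^{\pi_k,M^*}(s_{k,1})\Big).$$

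## 4 Optimistic Likelihood with Hidden Mediators

Let $\mathcal M$ be the class of models consistent with the learner's knowledge, and let $\delta\in(0,1)$. Choose a finite $\mathcal M_0\subseteq\mathcal M$ that is a $\delta/T^2$-net for the distance $\max_u\|\mathbb P_M(\cdot|u)-\mathbb P_{M'}(\cdot|u)\|_1$. To build it, enumerate the scopes, discretize the at most $ZmW^{\ell+1}$ table entries, and cover the sup-norm unit ball of $\mathcal F$ once for each $z$. Keeping one model from each nonempty class gives

$$\beta:=\log(8|\mathcal M_0|/\delta)=O\big(Z(r+mW^{\ell+1})\log(mWZT/\delta)\big). \tag{2}$$

**Algorithm 1.** For episodes $k=1,\dots,K$:

1. For each $M\in\mathcal M_0$, let $\mathcal L_k(M)$ be the log-likelihood of the transitions seen in earlier episodes.
2. Set $\mathcal C_k=\{M\in\mathcal M_0:\mathcal L_k(M)\ge\max_{M'\in\mathcal M_0}\mathcal L_k(M')-\beta\}$.
3. Choose $M_k\in\mathcal C_k$ and $\pi_k$ to maximize $V^{\pi_k,M_k}(s_{k,1})$, and play $\pi_k$.

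**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $B=2dL(mW)^\ell$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\varepsilon\in(0,1]$ simultaneously,*

$$R_K\le B^{O(dt^2/\varepsilon)}\; r\,H^{3/2}\,T^{1/2+\varepsilon}\log(2rT/\delta).$$

*Here $t=O(\log Z)$ if the noise levels are known, and $t=O(\log Z\log m)$ otherwise. All implied constants are absolute.*

For example, take count factors, constant $W$ and $\ell$, and an unknown causal graph. By (1),

$$R_K\le (m+N)^{O(\log^2Z/\varepsilon)}H^{3/2}T^{1/2+\varepsilon}\log(2T/\delta).$$

The non-causal bound instead has the factor $\sqrt{SA}=W^{(m+N)/2}$. The learner obtains this improvement without knowing what the key variables are, what causes them, or what they affect.

Low-order marginals do not determine the models in Theorem 1. Let all factors be binomial with two trials and a common success probability $h/(2Z-1)$, where $h$ has weight proportional to $\binom{2Z-1}{h}$. Restricting $h$ to even values, or to odd values, gives two mixtures with $Z$ components. They agree on every set of $Z-1$ factors, yet they are nearly singular when $m\gg Z^2$.

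The proof in Appendix A therefore works with the hidden components. If a model nearly matches the truth at a pair $u$, then most of its mixing weight lies on a thin set determined by the truth and by $u$. On that set, every expectation is close to a sum of functions that each involve only a few rows. These functions need not be estimable from few factors. However, they come from a list that does not depend on $u$, and this lets information transfer between states.

## 5 Unrestricted Transition Tables

Without Assumption 2, the same algorithm can be analyzed through marginals. Suppose that for each $i$ and $s$ there are at most $w$ distinct rows among $\mathbb P_i(\cdot|s[I_i],z)$, $z\in[Z]$. The choice $w=Z$ imposes no restriction.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 run on this class satisfies*

$$R_K\le (mW)^{O(\ell\min\{Z,\;w\log Z\})}\,r\,H^{3/2}\sqrt T\log(2rT/\delta).$$

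Deterministic tables have $w\le W$. The two examples of Section 3 generally have $w=Z$, and for them Theorem 1 replaces the exponent $Z$ by a polylogarithm.

## 6 Lower Bounds

**Theorem 3.** *Let $j\ge1$, $n\ge2$, $m=3jn+3$ and $H=jn+2$. Consider models with two actions, binary factors, known scopes of size at most one, and a known mediator distribution. For every $K$ and every algorithm:*

*(a) some model with $Z=4^j+2$ and deterministic tables forces*
$$\mathbb E R_K\ge\tfrac1{24}\min\{K/2,\ \sqrt{n^jK}\};$$

*(b) some model with $Z=(j+1)^2+2$ forces*
$$\mathbb E R_K\ge\tfrac1{24}\min\{11^{-j}K,\ \sqrt{n^jK}\}.$$

Take $K=n^j$ and let $n\to\infty$. A regret bound of the form $C(Z)\,m^\gamma\,\mathrm{poly}(H)\,T^{1-c}$ must then have $\gamma\ge cj-O(1)$.

Deterministic tables fit both examples of Section 3. Hence part (a) shows that the exponent in Theorem 1 must be $\Omega(\log Z)$. Part (b) shows that it must be $\Omega(\sqrt Z)$ without Assumption 2. In particular, Theorem 1 fails for binomial factors with one trial.

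## 7 Discussion

Under a condition on the noise, most of the statistical benefit of a causal bottleneck survives when the bottleneck is neither known nor observed. The price is quasi-polynomial, and a price of this form is unavoidable.

Our results have three limitations. First, the exponents are not matched: we leave a gap between $\log Z$ and $\log^2Z$, and we do not try to close the one between Theorems 2 and 3(b). Second, we do not know whether the factor $T^\varepsilon$ in Theorem 1 can be made logarithmic. Third, the guarantees are statistical. Algorithm 1 searches an exponentially large net and, like CF-UCBVI, plans over the full state space.

## A Proof for Theorem 1

### A.1 Main Proof

Given a reference model $M^*$, write $\Delta_u(M)=\|\mathbb P_M(\cdot|u)-\mathbb P_{M^*}(\cdot|u)\|_1$.

Let $D,Q\ge1$. We call $\mathcal M$ *$(D,Q,\eta)$-linearizable* if the following holds for every $M^*\in\mathcal M$. There are a map $\Phi:\mathcal M\to\mathbb R^D$ and seminorms $\|\cdot\|_u$ on $\mathbb R^D$ such that

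$$\Delta_u(M)-\eta\ \le\ \|\Phi(M)\|_u\ \le\ Q\Delta_u(M)+\eta\qquad\text{for all }M,u. \tag{3}$$

The map and the seminorms may depend on $M^*$, since they appear only in the analysis.

**Lemma 1.** *If $\mathcal M$ is $(D,Q,2/T)$-linearizable, then*

$$R_K=O\Big(H^{3/2}Q\sqrt{\beta DT\log(1+KD)}\Big)$$

*on an event of probability at least $1-\delta$ that does not depend on the linearization.*

Put $t_0=\lceil\log_2Z\rceil+1$. Let $e_0=0$ if the noise levels are known, and $e_0=2t_0-2$ otherwise. Define

$$t=t_0+e_0\lceil\log_2(m+1)\rceil .$$

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. Under Assumptions 1 and 2, for all integers $G\ge B^2$ and $p\ge2t$, the class $\mathcal M$ is $(D,Q,2G^{-p/2})$-linearizable with*

$$\max\{D/r,\ Q\}\le G^{Cdt^2}B^{Cp}.$$

To prove the theorem, take $p=\lceil4Cdt^2/\varepsilon\rceil$ and $G=B^2\lceil T^{2/p}\rceil$. Then $G^{-p/2}\le1/T$, and

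$$G^{2Cdt^2}B^{2Cp}\le B^{O(dt^2/\varepsilon)}T^\varepsilon.$$

Insert these values and (2) into Lemma 1, and use $Z\le2^t$. ∎

### A.2 Proof for Lemma 1

Replace $M^*$ by its approximation in $\mathcal M_0$. This changes the law of the interaction by at most $\delta/2$ in total variation. It changes the regret of any sequence of policies by at most $2KH^2\delta/T^2\le2$. So it suffices to treat $M^*\in\mathcal M_0$ with failure probability $\delta/2$.

Fix $M\in\mathcal M_0$. Taking products over the observed transitions $(u,y)$, both

$$\prod\frac{\mathbb P_M(y|u)}{\mathbb P_{M^*}(y|u)}\qquad\text{and}\qquad\prod e^{\Delta_u(M)^2/8}\sqrt{\frac{\mathbb P_M(y|u)}{\mathbb P_{M^*}(y|u)}}$$

are nonnegative supermartingales. For the second, use that the Hellinger affinity is at most $\sqrt{1-\Delta_u(M)^2/4}$. By Ville's inequality and a union bound, with probability at least $1-\delta/4$ none of these processes ever exceeds $e^\beta$. On this event $M^*\in\mathcal C_k$ for every $k$, and the visited pairs $u_{j,h}$ satisfy

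$$\sum_{j<k}\sum_{h=1}^H\Delta_{u_{j,h}}(M_k)^2\le12\beta. \tag{4}$$

By optimism and the Bellman equations, the regret of episode $k$ is at most $H$ times the conditional expectation of $\sum_h\Delta_{u_{k,h}}(M_k)$. Let $u_k$ be the pair in episode $k$ with the largest $\Delta_{u_{k,h}}(M_k)$. Azuma's inequality gives, with probability at least $1-\delta/4$,

$$R_K\le H^2\sum_k\Delta_{u_k}(M_k)+O\big(H^2\sqrt{K\beta}\big). \tag{5}$$

The rest is deterministic. Choose a linear functional $\lambda_j$ with $|\lambda_j(\cdot)|\le\|\cdot\|_{u_j}$ and $\lambda_j(\Phi(M_j))=\|\Phi(M_j)\|_{u_j}$. Set $a_{kj}=\lambda_j(\Phi(M_k))$ and $\gamma=32Q^2\beta$. By (3) and (4),

$$|a_{kj}|\le4Q,\qquad \sum_{j<k}a_{kj}^2\le\gamma,\qquad \Delta_{u_k}(M_k)\le a_{kk}+2/T .$$

Among the vectors $\Phi(M_k)$, choose a basis of their span with maximal volume. By Cramer's rule, every $\Phi(M_k)$ has coordinates in $[-1,1]$ in this basis. Hence $a_{kj}=\langle v_k,w_j\rangle$ for vectors in $\mathbb R^D$ with $\|v_k\|_\infty\le1$ and $\|w_j\|_\infty\le4Q$.

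Let $\Xi_k=(\gamma/D)I+\sum_{j<k}w_jw_j^\top$. Then $v_k^\top\Xi_kv_k\le2\gamma$, so

$$a_{kk}^2\le2\gamma\min\{1,\,w_k^\top\Xi_k^{-1}w_k\}\le4\gamma\log\frac{\det\Xi_{k+1}}{\det\Xi_k}.$$

This is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Summing over $k$ and bounding the last determinant through its trace gives $\sum_ka_{kk}^2\le4\gamma D\log(1+KD)$. Cauchy–Schwarz and (5) finish the proof. ∎

### A.3 Proof for Lemma 2

For $\mathbf q=(q_1,\dots,q_m)\in\mathcal Q^m$, write $x(\mathbf q)=(x(q_i))_i\in\mathbb B^m$. For $g:\mathcal S\to\{\pm1\}$, let $\bar g(\mathbf q)$ be the mean of $g$ under $q_1\otimes\dots\otimes q_m$. Let $\nu_{M,u}$ be the measure on $\mathcal Q^m$ that puts mass $P(z|u)$ on $(\mathbb P_i(\cdot|s[I_i],z))_i$ for each $z$. Then

$$\Delta_u(M)=\max_g\Big|\int\bar g\,d(\nu_{M,u}-\nu_{M^*,u})\Big|. \tag{6}$$

Until Step 5 we fix $u$, and write $\nu$, $\nu^*$ and $\Delta$.

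#### Step 1: Confining the components

Take real symmetric $2^d\times2^d$ matrices $\Gamma_1,\dots,\Gamma_d$ that anticommute and square to the identity. One choice is the Jordan–Wigner matrices

$$\Gamma_\alpha=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(\alpha-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I.$$

For $a\in\mathbb R^d$ put $\Gamma(a)=\sum_\alpha a_\alpha\Gamma_\alpha$, so that $\Gamma(a)^2=\|a\|^2I$. Let $X_i(a)$ be $\Gamma(a)$ acting on the $i$-th factor of $\mathcal H=(\mathbb R^{2^d})^{\otimes m}$. Operators with different $i$ commute. For $U\subseteq[m]$ put $X^U(x)=\prod_{i\in U}X_i(x_i)$. When $d=1$, one may simply take $\mathcal H=\mathbb R$ and $X^U(x)=\prod_{i\in U}x_i$.

For $I\subseteq[m]$ and $0\le j\le t$, let $\mathcal H_{I,j}$ be the direct sum of copies of $\mathcal H$ indexed by the sets $U\subseteq I$ with $|U|\le j$. There are at most $n_t:=(m+1)^t$ copies. Let $\chi_{I,j}(x):\mathcal H\to\mathcal H_{I,j}$ be the block column $(X^U(x))_U$, and write $\chi=\chi_{[m],t}$.

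For a linear map $F$ with domain $\mathcal H$ and a subspace $E$ of its target, define

$$\|F\|^2=\frac{\operatorname{tr}F^\top F}{\dim\mathcal H},\qquad \operatorname{dist}(F,E)=\|\Pi_{E^\perp}F\|,\qquad \operatorname{rk}E=\frac{\dim E}{\dim\mathcal H},$$

where $\Pi$ denotes orthogonal projection. Note that $\|\chi_{I,j}(x)\|^2\le n_t$ for $x\in\mathbb B^m$.

**Claim 1.** *There is a subspace $E^*\subseteq\mathcal H_{[m],t}$, depending only on $M^*$ and $u$, with $\operatorname{rk}E^*\le2^{t-1}$ and the following property. The function*

$$\Lambda(\mathbf q)=\operatorname{dist}\big(\chi(x(\mathbf q)),E^*\big)^2$$

*vanishes on the support of $\nu^*$, and $\int\Lambda\,d\nu\le B^{O(t)}\Delta$ for every $M\in\mathcal M$.*

*Proof.* Let $v_1,\dots,v_Z\in\mathbb B^m$ be the means of the components of $M^*$ at $u$. For $|J|\le t$, let $\chi^J(x)$ be the block column whose $U$-block is $X^{U\setminus J}(x)$ if $J\subseteq U$, and zero otherwise. Thus $\chi^\emptyset=\chi$. Let $E^*$ be the sum of the ranges of $\chi^J(v_z)$ over all $z$ and all $|J|\le e_0$. Then $\operatorname{rk}E^*\le Z(m+1)^{e_0}\le2^{t-1}$, and $\Lambda$ vanishes on the support of $\nu^*$.

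Let $\kappa_i,\kappa_i^*\in[-2,1]$ be the noise levels of factor $i$ at $u$ in $M$ and $M^*$. Put $\epsilon_i=\kappa^*_i-\kappa_i$ and $\epsilon^J=\prod_{i\in J}\epsilon_i$. For $y\in\mathcal S$, consider the symmetric operator on $\mathcal H_{[m],t}$ with $(U,U')$-block

$$\prod_{i\in U\cap U'}\big(\psi(y_i)-\kappa_i\big)\prod_{i\in U\triangle U'}X_i(\phi(y_i)).$$

Its operator norm is at most $3^tn_t$. Therefore its means $\Sigma$ and $\Sigma^*$ under $\mathbb P_M(\cdot|u)$ and $\mathbb P_{M^*}(\cdot|u)$ satisfy

$$\|\Sigma-\Sigma^*\|_{\rm op}\le\xi:=3^tn_t\Delta.$$

Given $z$, the $y_i$ are independent. The conditional mean of $\psi(y_i)-\kappa_i$ is $\|x_i\|^2$ under $M$ and $\|x_i\|^2+\epsilon_i$ under $M^*$. Comparing blocks gives

$$\Sigma=\int\chi\chi^\top d\nu,\qquad \Sigma^*=\sum_{|J|\le t}\epsilon^J\int\chi^J(\chi^J)^\top d\nu^*. \tag{7}$$

We next show that

$$|\epsilon^J|\le5^t\xi\qquad\text{whenever }e_0<|J|\le t. \tag{8}$$

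If the noise levels are known, every $\epsilon_i$ is zero. Otherwise $J$ contains a set $J_0$ of size $t_0$ on which the $\epsilon_i$ are all nonnegative or all nonpositive. Since (8) is symmetric in $M$ and $M^*$, we may assume they are nonnegative.

Restrict $\Sigma$ and $\Sigma^*$ to the blocks $U,U'\subseteq J_0$. The first restriction is singular, because its rank is at most $Z\dim\mathcal H<2^{t_0}\dim\mathcal H$. Up to an identity factor, the second is an average over $z$ of

$$\bigotimes_{i\in J_0}\begin{pmatrix}I&\Gamma(v_{z,i})\\ \Gamma(v_{z,i})&(\|v_{z,i}\|^2+\epsilon_i)I\end{pmatrix}.$$

Diagonalizing $\Gamma(v_{z,i})$ splits the $i$-th factor into positive semidefinite $2\times2$ matrices with determinant $\epsilon_i$ and trace at most $5$. So that factor has least eigenvalue at least $\epsilon_i/5$. Evaluating $\Sigma^*-\Sigma$ on a unit null vector of the first restriction gives $\epsilon^{J_0}\le5^{t_0}\xi$. Since $|\epsilon_i|\le3$, (8) follows.

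The projection $\Pi=\Pi_{(E^*)^\perp}$ annihilates the terms of $\Sigma^*$ in (7) with $|J|\le e_0$. Hence

$$\int\Lambda\,d\nu=\frac{\operatorname{tr}\Pi\Sigma}{\dim\mathcal H}\le n_t\xi+\frac{\operatorname{tr}\Pi\Sigma^*}{\dim\mathcal H}\le n_t\xi+5^tn_t^2\xi\le B^{O(t)}\Delta.\qquad∎$$

#### Step 2: Halving

The next claim says that each coordinate has one predicted value. Any value away from the prediction halves the dimension of the subspace.

**Claim 2.** *Let $0<\theta\le1$, $1\le j\le t$, $i\in I$, and let $E\subseteq\mathcal H_{I,j}$ be a subspace. There are a point $c_i\in\mathbb B$ and subspaces $E_a\subseteq\mathcal H_{I\setminus i,j-1}$, for $a\in\mathbb B$, such that:*

*(i) if $\|a-c_i\|\ge2\theta$, then $\dim E_a\le\frac12\dim E$;*

*(ii) if $x\in\mathbb B^m$ satisfies $\operatorname{dist}(\chi_{I,j}(x),E)\le\rho$ and $\|x_i-a\|\sqrt{n_t}\le\rho$, then*
$$\operatorname{dist}(\chi_{I\setminus i,j-1}(x),E_a)\le4\rho/\theta.$$

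*Proof.* Define contractions $A_0,A_1:\mathcal H_{I,j}\to\mathcal H_{I\setminus i,j-1}$ by $(A_0e)_U=e_U$ and $(A_1e)_U=e_{U\cup\{i\}}$. Let $D_a=A_1-X_i(a)A_0$, with $X_i(a)$ acting on each block. Then $\|D_a\|_{\rm op}\le2$.

Two positive semidefinite quadratic forms can be diagonalized simultaneously. So $E$ has a basis, depending on $a$, whose images under $D_a$ are pairwise orthogonal and whose images under $A_0$ are pairwise orthogonal. Let $N_a$ be the span of the basis vectors $e$ with $\|D_ae\|<\theta\|A_0e\|$. Every nonzero vector in $N_a$ satisfies the same strict inequality. Put $E_a=A_0N_a$. Splitting a vector along this basis gives

$$\|\Pi_{E_a^\perp}A_0e\|\le\|D_ae\|/\theta\qquad\text{for all }e\in E. \tag{9}$$

For (i), suppose $N_a\cap N_{a'}$ contains some $e\ne0$. Then

$$\|a-a'\|\,\|A_0e\|=\|D_ae-D_{a'}e\|<2\theta\|A_0e\|,$$

so $\|a-a'\|<2\theta$. Two subspaces of $E$ with more than half its dimension always intersect. Let $c_i$ be any point with $\dim N_{c_i}>\frac12\dim E$, or $0$ if there is none. Then (i) holds.

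For (ii), write $F=\chi_{I,j}(x)$. Then $A_0F=\chi_{I\setminus i,j-1}(x)$ and $D_aF=X_i(x_i-a)A_0F$, so $\|D_aF\|\le\rho$. Since $\|F-\Pi_EF\|\le\rho$, we get $\|D_a\Pi_EF\|\le3\rho$. Applying (9) to the columns of $\Pi_EF$ gives $\operatorname{dist}(A_0F,E_a)\le\rho+3\rho/\theta$. ∎

#### Step 3: Representing step functions

Set

$$\theta=G^{-3},\qquad \rho_j=\tfrac12(\theta/4)^j,\qquad b=5dt^2,\qquad \mathcal V^*=\{x\in\mathbb B^m:\operatorname{dist}(\chi(x),E^*)\le\rho_t\}.$$

Independently of $u$, partition $\mathbb B$ into *cells* of diameter at most $G^{-4t}$, and fix a point $a_C$ in each cell $C$. A volume argument shows that $(5G^{4t})^d\le G^{5dt}/m$ cells suffice. Since $G\ge B^2\ge16m^2d^2$, we have $G^{-4t}\sqrt{n_t}\le\rho_t$.

A *cell indicator* is a function $\mathbb 1\{x_i\in C\}$. A *threshold* is a function $\mathbb 1\{x_{i,\alpha}<\tau\}$ or $\mathbb 1\{x_{i,\alpha}\ge\tau\}$, with $\tau\in\theta\mathbb Z\cap[-2,2]$. Neither list depends on $u$.

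**Claim 3.** *There is a grid of half-open boxes of side $1/G$ in $\mathbb R^{md}$ with the following property. For every bounded $f$ that is constant on boxes, there is a function $\tilde f$ on $\mathbb B^m$ such that:*

* *$\tilde f=f$ on $\mathcal V^*$;*
* *$\|\tilde f\|_\infty\le(3m)^t\|f\|_\infty$;*
* *$\tilde f$ is a linear combination of products of at most $t$ cell indicators and at most $b$ thresholds.*

*Proof.* We first build a tree. Each node carries data $(I,j,E,\mathcal V)$, and the root carries $([m],t,E^*,\mathcal V^*)$. Nodes with $j=0$ are leaves.

At a node with $j\ge1$, apply Claim 2 to each $i\in I$. For each such $i$ and each cell $C$ with $\|a_C-c_i\|\ge2\theta$, create a child labelled $(i,C)$ with data

$$\big(I\setminus i,\ j-1,\ E_{a_C},\ \mathcal V\cap\{x_i\in C\}\big).$$

Each $i\notin I$ was confined to some cell $C$ on the path from the root, and for it we set $c_i=a_C$. This defines the *center* $c\in\mathbb B^m$ of the node.

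By Claim 2 and induction, every node satisfies $\operatorname{rk}E\le2^{j-1}$, and $\operatorname{dist}(\chi_{I,j}(x),E)\le\rho_j$ for all $x\in\mathcal V$. At a leaf, $\chi_{I,0}(x)$ is the identity. Its squared distance from $E$ is $1-\operatorname{rk}E\ge\frac12>\rho_0^2$. So $\mathcal V$ is empty whenever $j=0$. Each node has at most $G^{5dt}$ children, so there are fewer than $G^b$ centers.

Next we choose the grid. For each of the $md$ scalar coordinates, independently draw an offset uniformly from $\{0,\theta,\dots,(G^2-1)\theta\}$. Cut that coordinate at the offset plus all integer multiples of $1/G$. Each multiple of $\theta$ is a cut with probability $G^{-2}$.

Call a scalar coordinate *borderline* for a center $c$ if it has a cut within $3\theta$ of $c_{i,\alpha}$. Such a cut is unique, and it exists with probability at most $7/G^2$. A given center therefore has $b$ or more borderline coordinates with probability at most $(7md/G^2)^b\le G^{-b}$. By a union bound, we can fix offsets for which every center has fewer than $b$.

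We now prove the following by induction on $j$. At every node, any bounded $f$ that is constant on boxes agrees on $\mathcal V$ with a combination $\tilde f$ of products of at most $j$ cell indicators and $b$ thresholds, and $\|\tilde f\|_\infty\le(3m)^j\|f\|_\infty$. For $j=0$ take $\tilde f=0$.

For $j\ge1$, define $x^\circ$ coordinatewise. If $(i,\alpha)$ is not borderline, put $x^\circ_{i,\alpha}=c_{i,\alpha}$. If it is borderline with cut $\tau$, put $x^\circ_{i,\alpha}=\tau$ when $x_{i,\alpha}\ge\tau$, and $\tau-\theta$ otherwise. The function $f_0(x)=f(x^\circ)$ is a combination of products of at most $b$ thresholds.

Say that $x$ *deviates at $i$* if, for some $\alpha$, the numbers $x_{i,\alpha}$ and $x^\circ_{i,\alpha}$ lie in different grid intervals. Here the intervals are closed on the left. Deviation depends only on the box of $x$, and it implies $\|x_i-c_i\|>3\theta$. Put

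$$f_i=(f-f_0)\,\mathbb 1\{i\text{ is the first index at which }x\text{ deviates}\}.$$

Then $f=f_0+\sum_if_i$. Each $f_i$ is constant on boxes and has norm at most $2\|f\|_\infty$.

Suppose $x\in\mathcal V$ and $f_i(x)\neq0$, and let $C$ be the cell containing $x_i$. Cells have diameter at most $\theta$, so $i\in I$ and $\|a_C-c_i\|\ge2\theta$. Thus $(i,C)$ is a child. Let $\tilde f_{i,C}$ represent $f_i$ at the child $(i,C)$, by induction. Then

$$\tilde f=f_0+\sum_{\text{children }(i,C)}\mathbb 1\{x_i\in C\}\,\tilde f_{i,C}$$

equals $f$ on $\mathcal V$. For each $i$ at most one summand is nonzero, so

$$\|\tilde f\|_\infty\le\big(1+2m(3m)^{j-1}\big)\|f\|_\infty\le(3m)^j\|f\|_\infty.$$

The root gives the claim. ∎

#### Step 4: Approximating expectations

A *monomial* is a product of at most $t$ cell indicators, at most $b$ thresholds, and at most $p$ row entries $q_i(y)$. The indicators and thresholds are evaluated at $x(\mathbf q)$, and repetitions are allowed. Let $\mathcal P$ be the span of the monomials, as functions on $\mathcal Q^m$. This space does not depend on $u$, and

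$$\dim\mathcal P\le(1+G^{5dt})^t\,(1+10mdG^3)^b\,(1+mW)^p\le G^{O(dt^2)}B^p .$$

The function $\Lambda$ is a polynomial of degree at most $2t\le p$ in the row entries, so $\Lambda\in\mathcal P$.

**Claim 4.** *Let $Q_0=2B^{2p+t}\rho_t^{-2}$. For every $g:\mathcal S\to\{\pm1\}$ there is $\tilde g\in\mathcal P$ with*

$$|\tilde g-\bar g|\le G^{-p/2}+Q_0\Lambda\quad\text{on }\mathcal Q^m.$$

*Proof.* For each box that meets $x(\mathcal Q^m)$, fix $\mathbf q^0\in\mathcal Q^m$ whose mean lies in that box. If $x(\mathbf q)$ lies in the same box, then $\|q_i-q_i^0\|_1\le L\sqrt d/G$ for every $i$.

Expand $\bigotimes_i\big(q_i^0+(q_i-q_i^0)\big)$ and discard the terms with more than $p$ differences. Since $mL\sqrt d\le\sqrt G$, this changes $\bar g(\mathbf q)$ by at most

$$\sum_{j>p}(mL\sqrt d/G)^j\le G^{-p/2}.$$

What remains has the form

$$\sum_{|U|\le p}\ \sum_{y\in[W]^U}f_{U,y}(x(\mathbf q))\prod_{i\in U}q_i(y_i).$$

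Each $f_{U,y}$ is constant on boxes, where we set it to zero on unused boxes. Its value is a signed sum of at most $(m+1)^p$ averages of $g$, so $|f_{U,y}|\le(m+1)^p$.

Define $\tilde g$ by replacing each $f_{U,y}$ with the function given by Claim 3. Then $\tilde g\in\mathcal P$ and $\|\tilde g\|_\infty\le(m+1)^{2p}(3m)^t\le B^{2p+t}$. If $x(\mathbf q)\in\mathcal V^*$, the replacement changes nothing and the error is at most $G^{-p/2}$. Otherwise $\Lambda(\mathbf q)>\rho_t^2$, and the error is at most $B^{2p+t}+1\le Q_0\Lambda(\mathbf q)$. ∎

#### Step 5: The linearization

Now let $u$ vary. Write $\Lambda_u$ and $\tilde g_u$ for the functions constructed at $u$. They depend on $M^*$ but not on $M$.

A monomial $\mu$ involves at most $t+b+p$ rows, and each row depends on at most $\ell$ coordinates of $s$. Therefore $u\mapsto\int\mu\,d\nu_{M,u}$ is a sum of terms, each an element of $\mathcal F$ times a function of at most $\ell(t+b+p)$ coordinates of $s$. All such products span a space $\mathcal G$ that does not depend on $M$, and

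$$\dim\mathcal G\le r(mW)^{\ell(t+b+p)}\le rB^{t+b+p}.$$

Let $\Phi(M)$ be the linear map $\mathcal P\to\mathcal G$ that sends $f$ to the function $u\mapsto\int f\,d(\nu_{M,u}-\nu_{M^*,u})$. The linear maps from $\mathcal P$ to $\mathcal G$ form a space of dimension

$$D=\dim\mathcal P\cdot\dim\mathcal G\le rG^{O(dt^2)}B^{O(p)}.$$

On this space define the seminorms

$$\|\Psi\|_u=\max_g|(\Psi\tilde g_u)(u)|+Q_0\,|(\Psi\Lambda_u)(u)|.$$

For $\Psi=\Phi(M)$, the second term equals $Q_0\int\Lambda_u\,d\nu_{M,u}$, because $\Lambda_u$ vanishes on the support of $\nu_{M^*,u}$. By (6) and Claim 4, the first term differs from $\Delta_u(M)$ by at most $2G^{-p/2}$ plus the second term. With Claim 1, we obtain

$$\Delta_u(M)-2G^{-p/2}\le\|\Phi(M)\|_u\le\big(1+2Q_0B^{O(t)}\big)\Delta_u(M)+2G^{-p/2}.$$

Since $Q_0\le G^{O(t)}B^{O(p)}$, this proves Lemma 2. ∎

## B Proof for Theorem 2

The induction on components below follows Chen and Moitra (2019) and Kwon et al. (2022). For a signed measure $\sigma$, write $\sigma_U$ for its marginal on $U$.

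**Claim 5.** *Let $\sigma$ be a linear combination of $n$ product distributions on at most $m$ coordinates, with at most $2w$ distinct factors in each coordinate. If $\min\{n-j,\ n(1-\frac1{2w})^j\}<1$, then*

$$\|\sigma\|_1\le(3mW)^j\max_{|U|\le j}\|\sigma_U\|_1.$$

*Proof.* We induct on $j$. The case $n=0$ is trivial, and it covers $j=0$. Otherwise let $q_i$ be the most frequent factor in coordinate $i$. Replacing the coordinates one at a time by independent draws from the $q_i$ gives

$$\|\sigma\|_1\le|\sigma_\emptyset|+\sum_{i,y}\|\sigma^{i,y}\|_1,\qquad \sigma^{i,y}=\sigma_{[i]}(\cdot,y)-q_i(y)\,\sigma_{[i-1]}.$$

Components whose $i$-th factor is $q_i$ cancel in $\sigma^{i,y}$. So $\sigma^{i,y}$ has at most $\min\{n-1,\ n(1-\frac1{2w})\}$ components, and the induction hypothesis applies to it with $j-1$. Its marginals of order at most $j-1$ have norm at most $2\max_{|U|\le j}\|\sigma_U\|_1$. The claim follows from $1+2mW(3mW)^{j-1}\le(3mW)^j$. ∎

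Apply Claim 5 to $\sigma=\mathbb P_M(\cdot|u)-\mathbb P_{M^*}(\cdot|u)$, with $n=2Z$ and $j=\min\{2Z,\lceil2w\ln(2Z)\rceil+1\}$.

Let $\Phi(M)$ list the functions $u\mapsto\sigma_U(y)$ for $|U|\le j$ and $y\in[W]^U$. As in Step 5, each lies in a fixed space of dimension at most $r(mW)^{\ell j}$. Use the seminorm $(3mW)^j\max_U\|\sigma_U\|_1$, evaluated at $u$. Then (3) holds with $\eta=0$, $Q=(3mW)^j$ and $D\le r(mW)^{O(\ell j)}$. Lemma 1 and (2) give the theorem. ∎

## C Proof for Theorem 3

### C.1 Main Proof

Divide $[jn]$ into $j$ groups of size $n$. A *transversal* is a set with exactly one index from each group. There are $n^j$ transversals.

The state consists of a clock of $jn+2$ bits, a register $b_1,\dots,b_{jn+1}$ of bits, and outputs $y_1,\dots,y_{jn}\in\{\pm1\}$. The mediator takes values in $\{\mathsf 0,\mathsf 1\}\cup\mathcal Z_0$. Every episode starts from the same state, and the factors move as follows.

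* The clock holds a single token, which starts in the first position and advances once per step.
* The register shifts: $b'_{i+1}=b_i$ and $b'_1=\mathbb 1\{z=\mathsf 1\}$.
* Output $i$ becomes $+1$ unless $b_i=1$ and $z\in\mathcal Z_0$. In that case it is drawn from an unknown row.

All scopes have size at most one. The mediator distribution is known and is defined as follows. In each of the first $jn$ steps, the action selects $z=\mathsf 0$ or $z=\mathsf 1$. The learner thereby writes a set $U=\{i\le jn:b_i=1\}$. At step $jn+1$, if $U$ is a transversal, $z$ is drawn from a fixed distribution $\omega$ on $\mathcal Z_0$. In every other situation $z=\mathsf 0$.

The only reward comes at the last step. It is $1$ if the set written was a transversal and $\prod_iy_i=1$, and $0$ otherwise. This is a known function of the state.

For each transversal $J$, Section C.2 gives rows with the following property, using an $\omega$ that does not depend on $J$:

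> The observed outputs $(y_i)_{i\in U}$ are uniform if $U\neq J$. If $U=J$, they have density $1+\epsilon\prod_{i\in U}y_i$ relative to the uniform law.

Any $\epsilon\in(0,\epsilon_0]$ is allowed, where $\epsilon_0=1/2$ in part (a) and $\epsilon_0=11^{-j}$ in part (b). Every episode with $U\ne J$ then has regret at least $\epsilon/2$.

Take $\epsilon=\min\{\epsilon_0,\sqrt{n^j/(8K)}\}$, and let $N_J$ count the episodes with $U=J$. Let $\mathbb E_0$ refer to the process in which every transversal returns uniform outputs. Some $J$ has $\mathbb E_0N_J\le K/n^j$. The KL divergence from that process to the process with hidden transversal $J$ is

$$-\tfrac12\log(1-\epsilon^2)\,\mathbb E_0N_J\le\epsilon^2K/n^j\le\tfrac18.$$

By Pinsker's inequality, $\mathbb E_JN_J\le K/2+K/4$. The expected regret is therefore at least $\epsilon K/8$, which gives both bounds. ∎

### C.2 Construction of the Rows

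**Part (a).** Let $\mathcal Z_0=\{\pm1\}^j\times\{\pm1\}^j$. Under $\omega$, draw $\zeta$ uniformly, and independently draw $\zeta'$ with density $1+\epsilon\prod_g\zeta'_g$. An output $i$ in group $g$ copies $\zeta'_g$ if $i\in J$, and $\zeta_g$ otherwise. Every proper subset of the coordinates of $\zeta'$ is uniform, so the required property holds.

**Part (b).** We write $1+\epsilon\prod_{g\le j}y_g$ as a mixture of $(j+1)^2$ product densities. Mixtures of this kind were first constructed by Chen and Moitra (2019), and we include a short construction.

For $\alpha\in[0,1]$, put $F_{\alpha,g}=\prod_{g'\le g}(1+\alpha y_{g'})$. Iterating the identity $(1+\alpha)F_{\alpha,g-1}=F_{\alpha,g}+\alpha F_{\alpha,g-1}(1-y_g)$ gives

$$1=(1+\alpha)^{-j}F_{\alpha,j}+\sum_{g=1}^j\alpha(1+\alpha)^{-g}F_{\alpha,g-1}(1-y_g).$$

Average this over $\alpha=h/j$ for $h=0,\dots,j$, with weights $2^{-j}\binom jh$. The result writes the uniform density as a mixture of $(j+1)^2$ product densities, in which $F_{h/j,j}$ has weight at least $4^{-j}\binom jh$. The $j$-th finite difference in $h$ is

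$$\sum_{h=0}^j(-1)^{j-h}\binom jh F_{h/j,j}=\frac{j!}{j^j}\prod_{g\le j}y_g .$$

Add $\epsilon j^j/j!$ times this identity to the mixture. Since $\epsilon j^j/j!\le(e/11)^j\le4^{-j}$, the weights remain nonnegative, and they still sum to one.

Let $\mathcal Z_0$ index the components and let $\omega$ be their weights. Given $z$, an output $i$ in group $g$ is drawn from the $g$-th factor of component $z$ if $i\in J$, and uniformly otherwise. If $U=J$, the outputs have the required density. If $U\ne J$, the outputs in $U\cap J$ form a proper marginal of that density and are uniform, while the remaining outputs are independent and uniform. ∎
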